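\documentclass[a4paper]{article}
\usepackage[margin=0.95in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\renewcommand{\O}{\mathcal{O}}
\DeclareMathOperator{\tr}{tr}

\title{Spectral sparsifiers of optimal order for Heisenberg Hamiltonians\\ with non-negative couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Subramanian and Herbert showed, under assumptions on the sampling probabilities, that effective resistance sampling gives a row-sparse additive approximation to the adjacency matrix of a graph, which is the Hamiltonian of a single hopping particle. We prove a multiplicative statement for all particle numbers at once. For any connected graph with $n$ vertices and non-negative weights, the same sampling with $\O(n\log n/\epsilon^2)$ draws preserves, with high probability, the energy of every state of the $n$-qubit Heisenberg Hamiltonian $\sum w_{uv}(I-\mathrm{SWAP}_{uv})$ to within a factor $1\pm\epsilon$. A deterministic polynomial-time construction achieves this with $\O(n/\epsilon^2)$ terms, of which $\O(\ell_z/\epsilon^2)$ act on qubit $z$, where $\ell_z$ is the expected degree of $z$ in a random spanning tree. Both of these bounds are optimal in the worst case, up to constants, and the first removes all logarithmic factors from the quantum cut sparsifiers of Basu, Brakensiek, Kothari and Putterman. The main step is a comparison theorem: if one graph Laplacian dominates another, then the same holds for the Heisenberg Hamiltonians, up to a universal constant. The results extend to qudits, with constants polynomial in the local dimension.
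\end{abstract}

\section{Introduction}

A weighted graph on $n$ vertices can be replaced by a much sparser one with nearly the same Laplacian \cite{ST}. Sampling by effective resistance achieves relative error $\epsilon$ with $\O(n\log n/\epsilon^2)$ edges \cite{SS}, and a deterministic method needs only $\O(n/\epsilon^2)$ \cite{BSS}.

Subramanian and Herbert \cite{SH} proposed using such sparsifiers to prepare inputs for Hamiltonian simulation. They show that the sampled graph has polylogarithmic degrees if no vertex is drawn too often. Their main theorem \cite[Theorem 3.3]{SH} assumes that every vertex is drawn often enough, and concludes that the adjacency matrices satisfy
\begin{equation}\label{eq:SH}
|x^T(\tilde A-A)x|\le \epsilon'\,\Delta\, x^Tx ,
\end{equation}
where $\Delta$ is the largest weighted degree. Their analysis of time evolution then starts from the relation
\begin{equation}\label{eq:mult}
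(1-\epsilon)H\preceq\tilde H\preceq(1+\epsilon)H ,
\end{equation}
and assumes that $H$ and $\tilde H$ commute. Bounds of type \eqref{eq:SH} for $n\times n$ matrices are now well understood. See \cite{Steier} for effective resistance sampling, and \cite{BST,LWZ} for additive and degree-preserving sparsifiers of linear size.

An $n\times n$ matrix describes one particle on the graph, and sparsifying it takes at least as long as writing down a state vector. With one qubit on each vertex, the same graph defines a Heisenberg Hamiltonian of dimension $2^n$, whose one-particle block is the Laplacian. In this paper we show that sparsifying the graph, by the method considered in \cite{SH}, gives \eqref{eq:mult} for this entire Hamiltonian.

Degree reduction can fail for general local Hamiltonians \cite{AZ}, although many classes admit a reduction in the number of terms \cite{BBP}. The closest earlier result, and the best we know of for our problem, is due to Basu, Brakensiek, Kothari and Putterman \cite{BBKP}. They obtain \eqref{eq:mult} for the qubit Heisenberg (or \emph{quantum cut}) Hamiltonian with $\tilde\O(n/\epsilon^2)$ terms. For polynomially bounded weight ratios, their Theorem 8.1 gives $\O(n\log^{11}n/\epsilon^2)$.

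The obstacle is the dimension: a matrix concentration inequality applied directly to the Hamiltonian loses a factor $\log 2^n$. We avoid this loss by deducing inequalities between Hamiltonians from inequalities between $n\times n$ matrices. Such comparisons have been studied in probability, where the Hamiltonian is minus the generator of the symmetric exclusion process. They are known with a loss given by path congestion \cite{DSC}, without loss for Schur complements and single edges \cite{CLR,Chen}, and for comparison with the complete graph, with a loss governed by the mixing time \cite{AK} (see also \cite{HS} for product graphs). Our comparison applies to an arbitrary pair of graphs. Unlike several of those results, its constant depends on the local dimension.

Section~\ref{setup} fixes notation and states the main theorem. Section~\ref{main} proves it and draws the consequences for adjacency matrices and time evolution. Section~\ref{lower} gives lower bounds, and Section~\ref{disc} discusses extensions and limitations.

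\subsection*{Contributions}

Throughout, graphs have non-negative weights, and the local dimension $d$ is fixed ($d=2$ for qubits).
\begin{enumerate}
\item If the Laplacians of two graphs satisfy $L'\preceq L$, then their Hamiltonians satisfy $H'\preceq 650d^2H$ (Theorem~\ref{thm:comp}).
\item Effective resistance sampling with $\O(n\log n/\epsilon^2)$ draws gives \eqref{eq:mult} on the whole many-body space, with high probability (Theorem~\ref{thm:main}(a)). The bound \eqref{eq:SH} follows from the one-particle block, with no hypothesis on how often each vertex is drawn.
\item There is always a sparsifier satisfying \eqref{eq:mult} with $\O(n/\epsilon^2)$ terms and with degree $\O(\ell_z/\epsilon^2)$ at each vertex $z$, where $\ell_z$ is the expected degree of $z$ in a random spanning tree (Theorem~\ref{thm:main}(b)). Neither bound can be improved in general (Proposition~\ref{prop:opt}).
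\item An arbitrary Laplacian $\epsilon$-sparsifier does not give many-body error $\O(\epsilon)$: the error can be $\sqrt\epsilon/2$ (Proposition~\ref{prop:sqrt}). One further condition on $n\times n$ matrices is enough to restore it (Theorem~\ref{thm:transfer}).
\end{enumerate}

\section{Setup and problem statement}\label{setup}

Let $V$ be a set of $n\ge2$ vertices, and let $\one_z$, $z\in V$, be the standard basis of $\R^V$. For a pair $e=uv$ put $b_e=\one_u-\one_v$, with either choice of sign. Place a copy of $\C^d$, $d\ge2$, on each vertex. Let $S_{uv}$ be the operator on $(\C^d)^{\otimes V}$ that swaps sites $u$ and $v$, with $S_{uu}=I$. For real numbers $c=(c_e)$ indexed by pairs, define
\[
L(c)=\sum_e c_e\,b_eb_e^T,\qquad H(c)=\sum_e c_e\,(I-S_e).
\]
For qubits, $I-S_{uv}=\frac12(I-X_uX_v-Y_uY_v-Z_uZ_v)$. The states with one site in $|1\rangle$ and all others in $|0\rangle$ span an invariant subspace, on which $H(c)$ acts as $L(c)$. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $L^+$ for the pseudoinverse and $L^{+/2}$ for its square root.

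A \emph{graph} is a weight vector $w\ge0$. For a connected graph with Laplacian $L=L(w)$, put
\[
\ell_e=w_e\,b_e^TL^+b_e,\qquad \ell_z=\sum_{e\ni z}\ell_e .
\]
Draw a spanning tree with probability proportional to the product of its edge weights. By Kirchhoff's theorem it contains $e$ with probability $\ell_e$. Hence $\sum_e\ell_e=n-1$, and $\ell_z\ge1$ is the expected degree of $z$ in the tree.

\emph{Effective resistance sampling} \cite{SS} makes $N$ independent draws. Each draw picks $e$ with probability $\ell_e/(n-1)$ and adds $(n-1)w_e/(N\ell_e)$ to its new weight. The vertex selection probability of \cite{SH} is thus $\ell_z/(n-1)$, and their condition for row sparsity says that $\max_z\ell_z$ is polylogarithmic in $n$.

We call $\tilde w\ge0$ a \emph{Hamiltonian $\epsilon$-sparsifier} of $w$ if its support is contained in that of $w$ and
\[
(1-\epsilon)H(w)\preceq H(\tilde w)\preceq(1+\epsilon)H(w).
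\]

\begin{thm}\label{thm:main}
There is a constant $C=\O(d^6)$ such that the following hold for every connected graph $w$ and every $0<\epsilon\le1$.
\begin{enumerate}
\item[(a)] Let $N\ge Cn\log n/\epsilon^2$. With probability at least $1-1/n$, effective resistance sampling with $N$ draws returns a Hamiltonian $\epsilon$-sparsifier in which every vertex $z$ has at most $2N\ell_z/(n-1)$ neighbours.
\item[(b)] There is a Hamiltonian $\epsilon$-sparsifier in which every vertex $z$ has at most $C\ell_z/\epsilon^2$ neighbours. In particular, it has at most $C(n-1)/\epsilon^2$ edges. For rational input it can be computed deterministically in polynomial time.
\end{enumerate}
\end{thm}

Part (b) extends to disconnected graphs by treating each component separately.

\section{Relating graph sparsification to many-body Hamiltonians}\label{main}

We first show that $L(c)\succeq0$ forces $H(c)$ to be positive up to an explicit defect, even when $c$ has negative entries. We then bound the defect twice. The first bound gives a comparison up to a constant factor. The second uses that comparison to obtain a factor close to one.

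\subsection{Positivity of the Laplacian implies positivity of the Hamiltonian up to a defect}

For a state $\psi$, write $p_{uv}=\langle\psi|I-S_{uv}|\psi\rangle\ge0$ and $p(c)=\sum_ec_ep_e=\langle\psi|H(c)|\psi\rangle$. The proof of Theorem~\ref{thm:main} uses only the following two properties of these numbers.

\begin{lemma}\label{lem:pair}
For every state $\psi$:
\begin{enumerate}
\item[(i)] $\sqrt{p_{uv}}$ satisfies the triangle inequality;
\item[(ii)] for every $u\in V$ and every $a\in\R^V$ with $\sum_za_z=0$,
\[
\sum_{z,z'}a_za_{z'}\,p_{zz'}\le d\sum_z a_z^2\,p_{uz}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Fix three sites, and decompose the Hilbert space orthogonally into irreducible representations of the group that permutes them. Each $p_{uv}$ is a sum of contributions from the components of $\psi$. A trivial component contributes zero. A sign component contributes the same non-negative amount to all three pairs. A two-dimensional component can be identified with a vector $f\in\C^3$ of sum zero, and contributes $|f_u-f_v|^2$. Each contribution is the square of a pseudometric, so Minkowski's inequality gives the claim.

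(ii) In this paragraph $z$ and $z'$ range over $V\setminus\{u\}$. Let $J=\sum_za_zS_{uz}$, and let $\Gamma$ denote the partial transpose on site $u$. The operator $S_{uz}^\Gamma=\sum_{i,j}|i\rangle\langle j|_u\otimes|i\rangle\langle j|_z$ is Hermitian, and
\[
(S_{uz}^\Gamma)^2=d\,S_{uz}^\Gamma,\qquad (S_{uz}^\Gamma S_{uz'}^\Gamma)^\Gamma=S_{uz'}S_{uz}\quad(z\ne z').
\]
So $B=(J^\Gamma)^2$ is positive semidefinite, and
\[
B^\Gamma=\sum_{z\ne z'}a_za_{z'}S_{uz}S_{uz'}+d\sum_za_z^2S_{uz}=J^2+\sum_za_z^2\,(dS_{uz}-I).
\]
Since $\tr_u(S_{uz}S_{uz'})=S_{zz'}$ for $z\neq z'$, and $\tr_uS_{uz}=I$, we also have
\[
\tr_uB=\tr_uB^\Gamma=\sum_{z\ne z'}a_za_{z'}S_{zz'}+d\sum_za_z^2\,I .
\]
We now use the Werner--Holevo map \cite{WH}. With $W_{ij}=|i\rangle\langle j|_u-|j\rangle\langle i|_u$,
\[
I_u\otimes\tr_uB-B^\Gamma=\sum_{i<j}W_{ij}BW_{ij}^\dagger\succeq0 .
\]
Substituting the two preceding formulas, and recalling that $S_{zz}=I$, gives
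\[
\sum_{z,z'}a_za_{z'}S_{zz'}\succeq J^2-d\sum_za_z^2\,(I-S_{uz}).
\]

Add $2a_uJ+a_u^2I$ to both sides. On the right, $J^2$ becomes $(J+a_uI)^2\succeq0$. On the left, the sum now runs over all $z,z'\in V$, and it equals $-\sum_{z,z'}a_za_{z'}(I-S_{zz'})$ because $a$ has sum zero. Taking the expectation in $\psi$ proves (ii).
\end{proof}

Suppose that $K=L(c)\succeq0$, where $c$ may have entries of either sign. For $s>0$ and $u\ne z$ define
\begin{equation}\label{eq:omega}
R_s=(K+sI)^{-1},\qquad P_s=sR_s,\qquad \omega_{uz}=\int_0^\infty P_s(u,z)^2\,ds .
\end{equation}
The integral converges, since $\|P_s\|\le1$ and the off-diagonal entries of $P_s$ are $\O(1/s)$. Note that $\omega\ge0$, so $\omega$ is a graph.

\begin{lemma}\label{lem:defect}
If $L(c)\succeq0$, then $H(c)\succeq-d\,H(\omega)$.
\end{lemma}

\begin{proof}
For $\lambda\ge0$ we have $\int_0^\infty\lambda^2(\lambda+s)^{-2}ds=\lambda$. Hence $K=\int_0^\infty(I-P_s)^2ds$. Let $a^{s,u}$ be row $u$ of $I-P_s$. It has sum zero, because $K$ annihilates constant vectors. For any state, Lemma~\ref{lem:pair}(ii) and $p_{uu}=0$ give
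\[
p(c)=-\frac12\sum_{z,z'}K_{zz'}p_{zz'}
=-\frac12\int_0^\infty\sum_u\sum_{z,z'}a^{s,u}_za^{s,u}_{z'}p_{zz'}\,ds
\ge-\frac d2\int_0^\infty\sum_{u,z}P_s(u,z)^2p_{uz}\,ds=-d\,p(\omega). \qedhere
\]
\end{proof}

To estimate $\omega$ we commute $P_s$ with diagonal matrices. For $x\in\R^V$ write $\hat x=\operatorname{diag}(x)$. A \emph{star decomposition} of $c$ is an expression $c=\sum_{z\in V}c^z$ in which $c^z$ is supported on pairs containing $z$.

\begin{lemma}\label{lem:comm}
Let $K=L(c)\succeq0$, fix a star decomposition of $c$, and let $x\in\R^V$. Let $F$ be the matrix with columns $F\one_z=L(c^z)x$. Then
\[
[\hat x,P_s]=R_sFP_s-P_sF^TR_s .
\]
\end{lemma}

\begin{proof}
If $z$ is either endpoint of $e$, then $\hat xb_e-(b_e^Tx)\one_z$ is a multiple of $b_e$. Therefore
\[
[b_eb_e^T,\hat x]=(b_e^Tx)\,(b_e\one_z^T-\one_zb_e^T).
\]
Multiplying by $c^z_e$ and summing gives $[K,\hat x]=F-F^T$. Finally, $[\hat x,P_s]=sR_s[K,\hat x]R_s$.
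\end{proof}

\subsection{Laplacian domination implies Hamiltonian domination}

\begin{thm}\label{thm:comp}
Let $w,w'\ge0$. If $L(w')\preceq L(w)$, then $H(w')\preceq650d^2\,H(w)$.
\end{thm}

We apply Lemma~\ref{lem:defect} to $w-\eta w'$, and show that $w'$ contributes to the defect only at order $\eta^2$. Controlling a resolvent through its commutator with a distance function is an idea that goes back to Combes and Thomas \cite{CT}.

\begin{proof}
Testing the hypothesis on the indicator of a component of $w$ shows that no edge of $w'$ leaves that component. We may therefore assume that $w$ is connected. Fix a state, and put
\[
\eta=\frac1{25d},\qquad c=w-\eta w',\qquad K=L(c),\qquad \bar w=w+w',\qquad \bar L=L(\bar w).
\]
Then $\frac14\bar L\preceq K\preceq\bar L$. All sums over $e$ below are over the support of $\bar w$. By Cauchy--Schwarz, $c_e^2\le\bar w_e(w_e+\eta^2w'_e)$, so
\[
\Sigma:=\sum_e\frac{c_e^2\,p_e}{\bar w_e}\le p(w)+\eta^2p(w').
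\]
With the notation \eqref{eq:omega}, we shall prove that
\begin{equation}\label{eq:goal}
2p(\omega)=\int_0^\infty\sum_{u,z}P_s(u,z)^2p_{uz}\,ds\le25\,\Sigma .
\end{equation}
Given this, Lemma~\ref{lem:defect} yields $p(w)-\eta p(w')\ge-\frac{25d}2\big(p(w)+\eta^2p(w')\big)$. This rearranges to $\frac\eta2p(w')\le(1+\frac{25d}{2})p(w)\le13d\,p(w)$, which is the theorem.

\medskip\noindent\emph{The star decomposition.}
Take the random spanning tree of $\bar w$ and root it at a fixed vertex. For $z\in e$, let $\theta_{z,e}$ be the probability that $z$ is the child endpoint of $e$, given that $e$ is in the tree. Each vertex has at most one parent, so
\begin{equation}\label{eq:theta}
\sum_{z\in e}\theta_{z,e}=1,\qquad\sum_{e\ni z}\theta_{z,e}\,\bar w_e\,b_e^T\bar L^+b_e\le1 .
\end{equation}
We use the star decomposition $c^z_e=\theta_{z,e}c_e$.

For each $u$ define $x^u\in\R^V$ by $x^u_z=\sqrt{p_{uz}}$. Then $x^u_u=0$, and $|b_e^Tx^u|\le\sqrt{p_e}$ by Lemma~\ref{lem:pair}(i). Let $F^u$ be the matrix that Lemma~\ref{lem:comm} associates with $x^u$, that is,
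\[
F^u\one_z=\sum_{e\ni z}\theta_{z,e}\,c_e\,(b_e^Tx^u)\,b_e .
\]
Let $\bar P_s=s(\bar L+sI)^{-1}$. This matrix has norm at most one, and its entries are non-negative because $\bar w\ge0$. Since $x^u_u=0$, Lemma~\ref{lem:comm} gives
\[
\sum_zP_s(u,z)^2p_{uz}=\big\|[\hat x^u,P_s]\one_u\big\|^2=\big\|-T_1+T_2+T_3\big\|^2,
\]
where
\[
T_1=P_s(F^u)^TR_s\one_u,\qquad T_2=R_sF^u\bar P_s\one_u,\qquad T_3=R_sF^u(P_s-\bar P_s)\one_u .
\]

\medskip\noindent\emph{The first two terms.}
Put
\[
\beta_z(s)=\sum_{e\ni z}\theta_{z,e}\,|c_e|\sqrt{p_e}\;\|R_sb_e\| .
\]
Entry $z$ of $(F^u)^TR_s\one_u$ has absolute value at most $\sum_{e\ni z}\theta_{z,e}|c_e|\sqrt{p_e}\,|(R_sb_e)_u|$. Using $\|P_s\|\le1$, and Minkowski's inequality in the index $u$, we get $\sum_u\|T_1\|^2\le\sum_z\beta_z(s)^2$.

Next, $\|R_sF^u\one_z\|\le\beta_z(s)$ for every $u$. As $\bar P_s$ has non-negative entries, $\|T_2\|\le\sum_z\bar P_s(u,z)\beta_z(s)$. As it has norm at most one, $\sum_u\|T_2\|^2\le\sum_z\beta_z(s)^2$.

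By Cauchy--Schwarz,
\[
\beta_z(s)^2\le\Big(\sum_{e\ni z}\theta_{z,e}\frac{c_e^2p_e}{\bar w_e}\Big)\Big(\sum_{e\ni z}\theta_{z,e}\,\bar w_e\|R_sb_e\|^2\Big).
\]
Moreover $\int_0^\infty\|R_sb_e\|^2ds=b_e^TK^+b_e\le4\,b_e^T\bar L^+b_e$. Both parts of \eqref{eq:theta} now give
\begin{equation}\label{eq:T12}
\int_0^\infty\sum_u\|T_i\|^2\,ds\le4\Sigma\qquad(i=1,2).
\end{equation}

\medskip\noindent\emph{The third term.}
Since $\lambda/(\lambda+s)^2\le1/(4s)$, we have $\|R_s\bar LR_s\|\le4\|R_sKR_s\|\le1/s$. Consequently, for any real numbers $j_e$,
\[
\Big\|R_s\sum_ej_eb_e\Big\|^2\le\frac1s\sum_e\frac{j_e^2}{\bar w_e}.
\]
The vector $T_3$ has this form, with $j_e=c_e(b_e^Tx^u)\sum_{z\in e}\theta_{z,e}(P_s-\bar P_s)(z,u)$. By convexity of the square and symmetry of $P_s-\bar P_s$,
\[
\sum_u\|T_3\|^2\le\sum_e\frac{c_e^2p_e}{\bar w_e}\sum_{z\in e}\theta_{z,e}\,\frac{\|(P_s-\bar P_s)\one_z\|^2}{s}.
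\]
The resolvent identity gives $P_s-\bar P_s=R_s(\bar L-K)\bar P_s$, and $0\preceq\bar L-K\preceq\bar L$. Hence
\[
\frac{\|(P_s-\bar P_s)\one_z\|^2}{s}\le\frac{\|R_s\bar LR_s\|}{s}\;\one_z^T\bar P_s\bar L\bar P_s\one_z\le\one_z^T\bar L(\bar L+sI)^{-2}\one_z .
\]
The last expression has integral at most one over $s>0$, so
\begin{equation}\label{eq:T3}
\int_0^\infty\sum_u\|T_3\|^2\,ds\le\Sigma .
\end{equation}
By \eqref{eq:T12}, \eqref{eq:T3} and the triangle inequality, $\sqrt{2p(\omega)}\le(2+2+1)\sqrt\Sigma$. This proves \eqref{eq:goal}.
\end{proof}

\subsection{Laplacian approximation implies Hamiltonian approximation when the star errors are small}

Theorem~\ref{thm:comp} allows the defect in Lemma~\ref{lem:defect} to be estimated on the one-particle block alone. This gives a criterion for small relative error.

\begin{thm}\label{thm:transfer}
Let $w$ be a connected graph with Laplacian $L$. Let $c=\sum_zc^z$ be a star decomposition of a real weight vector, and put $M_z=L^{+/2}L(c^z)L^{+/2}$. If $\delta>0$ and
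\begin{equation}\label{eq:star}
\Big\|\sum_zM_z\Big\|\le\delta,\qquad\Big\|\sum_zM_z^2\Big\|\le\delta^2,
\end{equation}
then $\pm H(c)\preceq C_d\,\delta\,H(w)$, where $C_d=12000d^3$.
\end{thm}

For $c=\tilde w-w$, the first condition in \eqref{eq:star} is the usual spectral approximation of Laplacians.

\begin{proof}
Choose a star decomposition $w=\sum_zw^z$ with all $w^z\ge0$, and put $Q_z=L^{+/2}L(w^z)L^{+/2}$. Then $0\preceq Q_z\preceq I$, so $\sum_zQ_z^2\preceq\sum_zQ_z\preceq I$. Fix a sign, and set
\[
K_z=L\Big(w^z\pm\frac{c^z}{2\delta}\Big),\qquad K=\sum_zK_z .
\]
The first condition gives $K\succeq\frac12L$. Define $R_s$, $P_s$ and $\omega$ from $K$ by \eqref{eq:omega}.

Let $x\in\R^V$, and let $F$ have columns $K_zx$. These are orthogonal to the constant vectors, which form the kernel of $K$. By Lemma~\ref{lem:comm},
\[
2\,x^TL(\omega)x=\int_0^\infty\big\|[\hat x,P_s]\big\|_F^2\,ds\le4\int_0^\infty\|R_sF\|_F^2\,ds=4\sum_z(K_zx)^TK^+(K_zx).
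\]
Using $K^+\preceq2L^+$, the triangle inequality and the second condition, the right side is at most
\[
8\sum_z\Big\|\Big(Q_z\pm\frac{M_z}{2\delta}\Big)L^{1/2}x\Big\|^2\le8\Big(1+\frac12\Big)^2x^TLx=18\,x^TLx .
\]
Thus $L(\omega)\preceq9L$, and Theorem~\ref{thm:comp} gives $H(\omega)\preceq5850d^2H(w)$. By Lemma~\ref{lem:defect},
\[
H(w)\pm\frac{H(c)}{2\delta}\succeq-5850d^3\,H(w).
\]
This holds for both signs, and $2(1+5850d^3)\le C_d$.
\end{proof}

\subsection{Sparsifiers with few edges at every vertex}

The two conditions \eqref{eq:star} and the degree bounds can be encoded in one sum of rank-one matrices of polynomial size. Appending blocks to enforce side constraints is a familiar device; see for example \cite{SHS}. Here it is an off-diagonal block that records $\sum_zM_z^2$.

For each edge $e$ of the connected graph $w$, choose an endpoint $o(e)$, and define
\[
v_e=\sqrt{w_e}\,L^{+/2}b_e,\qquad r_e=\sum_{z\in e}\sqrt{\ell_e/\ell_z}\;\one_z,\qquad g_e=v_e\oplus(\one_{o(e)}\otimes v_e)\oplus r_e\in\R^{n^2+2n}.
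\]
The three families $(v_e)$, $(\one_{o(e)}\otimes v_e)$ and $(r_e)$ have Gram matrices of norm at most $1$, $1$ and $2$. For the first two, this follows from $\sum_ev_ev_e^T\preceq I$. For the third, it follows from $(r_e^Tx)^2\le2\sum_{z\in e}x_z^2\ell_e/\ell_z$. The Gram matrix of $(g_e)$ is the sum of the three. Since $\|v_e\|^2=\ell_e$ and $\ell_z\ge1$, we obtain
\begin{equation}\label{eq:frame}
\|g_e\|^2\le4\ell_e,\qquad\sum_eg_eg_e^T\preceq4I .
\end{equation}

\begin{proposition}\label{prop:lift}
Let $0<\delta\le1$ and $\tau>0$. Suppose that multipliers $y_e\ge0$ satisfy
\begin{equation}\label{eq:lift}
\Big\|\sum_e(y_e-1)\,g_eg_e^T\Big\|\le\delta,
\end{equation}
and that $y_e\ell_e\ge\tau$ whenever $y_e\ne0$. Then $\tilde w_e=y_ew_e$ is a Hamiltonian $C_d\delta$-sparsifier in which each vertex $z$ has at most $2\ell_z/\tau$ neighbours.
\end{proposition}

\begin{proof}
Decompose $c=\tilde w-w$ into stars by assigning $e$ to $o(e)$. Then $M_z=\sum_{e:\,o(e)=z}(y_e-1)v_ev_e^T$. View the matrix in \eqref{eq:lift} as a $3\times3$ block matrix. Its $(1,1)$ block is $\sum_zM_z$. Its $(2,1)$ block is $\sum_z\one_z\otimes M_z$, whose squared norm is $\|\sum_zM_z^2\|$. So \eqref{eq:star} holds, and Theorem~\ref{thm:transfer} applies.

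The diagonal entries of the $(3,3)$ block show that $\sum_{e\ni z}y_e\ell_e\le(1+\delta)\ell_z$. Every retained edge at $z$ contributes at least $\tau$ to this sum.
\end{proof}

We use two known results to find the multipliers.
\begin{itemize}
\item \emph{Matrix Bernstein inequality} \cite{Tropp}. Let $B_i$ be independent, mean-zero, symmetric $q\times q$ matrices with $\|B_i\|\le\rho$ and $\|\sum_i\mathbb EB_i^2\|\le\sigma^2$. Then
\[
\Pr\Big(\Big\|\sum_iB_i\Big\|\ge\delta\Big)\le2q\exp\Big(-\frac{\delta^2/2}{\sigma^2+\rho\delta/3}\Big).
\]
\item \emph{Rank-one signing.} For symmetric matrices $B_i$ of rank at most one, there are signs $\xi_i\in\{\pm1\}$ with $\|\sum_i\xi_iB_i\|\le\kappa\|\sum_iB_i^2\|^{1/2}$. Kyng, Luh and Song \cite{KLS}, extending \cite{MSS}, proved this with $\kappa=4$. Ezeunala and Jiang \cite[Theorem 1.1]{EJ} find such signs for rational input in deterministic polynomial time, with a larger universal constant $\kappa$.
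\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\delta=\epsilon/C_d$.

(a) If draw $i$ selects $e$, let $Y_i=\frac{n-1}{N\ell_e}g_eg_e^T$. By \eqref{eq:frame}, $0\preceq Y_i\preceq(4n/N)I$ and $\sum_i\mathbb EY_i=\sum_eg_eg_e^T\preceq4I$. So Bernstein's inequality applies to $Y_i-\mathbb EY_i$ with $\rho=4n/N$ and $\sigma^2=16n/N$. It shows that \eqref{eq:lift} fails with probability at most
\[
2(n^2+2n)\exp\Big(-\frac{\delta^2N}{35n}\Big).
\]
This is at most $1/n$ for a suitable $C=\O(C_d^2)$. Every sampled edge has $y_e\ell_e\ge(n-1)/N$, so Proposition~\ref{prop:lift} gives the result.

(b) We use the standard method of repeated halving. Put $\tau=(\delta/(16\kappa))^2$, and let $k_e\ge0$ be the least integer with $2^{k_e}\ell_e\ge\tau$. Thus $2^{k_e}\ell_e<2\tau$ whenever $k_e\ge1$.

Start with all $y_e=1$, and perform rounds $k=\max_ek_e,\dots,2,1$. In round $k$, call $e$ \emph{active} if $k_e\ge k$ and $y_e\neq0$. Sign the matrices $y_eg_eg_e^T$ of the active edges, and replace each active $y_e$ by $(1+\xi_e)y_e$.

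At the start of round $k$, an active edge has $y_e=2^{k_e-k}$, and hence $y_e\|g_e\|^2\le8\tau2^{-k}$. Suppose that the earlier rounds have changed $\sum_ey_eg_eg_e^T$ by at most one in norm. Then this matrix is at most $5I$, and round $k$ changes it by at most $\kappa\sqrt{40\tau2^{-k}}$. Since
\[
\sum_{k\ge1}\kappa\sqrt{40\tau2^{-k}}<16\kappa\sqrt\tau=\delta\le1,
\]
induction shows that \eqref{eq:lift} holds after every round. At the end $y_e\in\{0,2^{k_e}\}$, so Proposition~\ref{prop:lift} applies and gives the degree bound. The number of edges follows from $\sum_z\ell_z=2(n-1)$.

For rational input the $\ell_e$ can be computed exactly, and the number of rounds is polynomial in the input length. The signing algorithm is run on rational approximations to the $g_e$. Throughout the procedure $y_e\|g_e\|^2\le4$, so relative precision $\delta/\mathrm{poly}(n)$ is enough, at the cost of a constant factor in $C$.
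\end{proof}

\subsection{Error propagation: adjacency matrices and time evolution}

Let $d=2$. On the span of the basis states of Hamming weight $k$, write $H(w)=D_k-A_k$, with $D_k$ the diagonal part. Then $A_k$ is the weighted adjacency matrix for $k$ hard-core particles hopping on the graph, and $D_k$ is its degree matrix. In particular, $A_1=A$.

\begin{corollary}\label{cor:adj}
Let $\tilde w$ be a Hamiltonian $\epsilon$-sparsifier of $w$, and define $\tilde A_k$ from it in the same way. Then for every $k$,
\[
\pm(\tilde A_k-A_k)\preceq3\epsilon D_k\preceq3\epsilon k\Delta\,I .
\]
For the sparsifier of Theorem~\ref{thm:main}(b), each row of $\tilde A_k$ has $\O(k\max_z\ell_z/\epsilon^2)$ non-zero entries.
\end{corollary}

\begin{proof}
The entry of $D_k$ at a string $x\in\{0,1\}^V$ is $x^TLx\le k\Delta$. The one-particle block of \eqref{eq:mult} therefore gives $\pm(\tilde D_k-D_k)\preceq\epsilon D_k$. The $k$-particle block bounds the change in $D_k-A_k$ by $\epsilon(D_k-A_k)\preceq2\epsilon D_k$. Adding the two bounds proves the inequality. A non-zero entry in a row of $\tilde A_k$ moves one of the $k$ particles along one retained edge, which gives the row count.
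\end{proof}

The case $k=1$ is \eqref{eq:SH} with $\epsilon'=3\epsilon$. The next estimate is elementary and uses no commutativity. Its second part shows what a multiplicative guarantee adds: the error is controlled by the energy of the input state, which may be far smaller than $\|H\|$.

\begin{proposition}\label{prop:time}
Let $H\succeq0$ and $\tilde H$ satisfy \eqref{eq:mult} with $\epsilon\le\frac12$. For every $t\ge0$ and every unit vector $\psi$,
\[
\big\|e^{-it\tilde H}-e^{-itH}\big\|\le\epsilon t\|H\|,\qquad
\big\|(e^{-it\tilde H}-e^{-itH})\psi\big\|^2\le4\epsilon t\,\langle\psi|H|\psi\rangle .
\]
\end{proposition}

\begin{proof}
The derivative of $e^{it\tilde H}e^{-itH}$ has norm $\|\tilde H-H\|\le\epsilon\|H\|$, which gives the first bound.

For the second, let $E=\langle\psi|H|\psi\rangle$, $\psi_t=e^{-itH}\psi$ and $\tilde\psi_t=e^{-it\tilde H}\psi$. Each evolution conserves its own energy, so $\langle\psi_t|H|\psi_t\rangle=E$ and $\langle\tilde\psi_t|H|\tilde\psi_t\rangle\le\frac{1+\epsilon}{1-\epsilon}E\le3E$. Therefore
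\[
\Big|\frac{\mathrm d}{\mathrm dt}\langle\tilde\psi_t|\psi_t\rangle\Big|=\big|\langle\tilde\psi_t|\tilde H-H|\psi_t\rangle\big|\le\epsilon\,\|H^{1/2}\tilde\psi_t\|\,\|H^{1/2}\psi_t\|\le\sqrt3\,\epsilon E .
\]
Integrate, and use $\|\tilde\psi_t-\psi_t\|^2=2-2\operatorname{Re}\langle\tilde\psi_t|\psi_t\rangle$.
\end{proof}

\subsection*{Runtime overhead}

Both constructions work on the graph alone, so their cost is polynomial in the size of the graph although the Hamiltonian has dimension $d^n$. In part (a), each $\ell_e$ may be replaced by an estimate between $\ell_e$ and $2\ell_e$, and $n-1$ by the sum of the estimates. The bounds \eqref{eq:frame} remain valid, and only the constants change. For polynomially bounded weight ratios such estimates are found in nearly linear time \cite{SS}, so the sampled sparsifier is too.

\section{Lower bounds}\label{lower}

\subsection{The number of edges and the degrees}

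The bounds in Theorem~\ref{thm:main}(b) are already forced by the one-particle block. For a complete graph this is known \cite{BSS}, and gluing complete graphs together gives the dependence on $\ell_z$.

\begin{proposition}\label{prop:opt}
Let $\epsilon\le\frac14$, $m\ge1/\epsilon^2$ and $k\ge1$. Let $w$ consist of $k$ unit-weight copies of the complete graph on $m$ vertices, sharing a single vertex. In every Hamiltonian $\epsilon$-sparsifier of $w$, each vertex $z$ has at least $\ell_z/(32\epsilon^2)$ neighbours. In particular, there are at least $(n-1)/(32\epsilon^2)$ edges.
\end{proposition}

\begin{proof}
Any vector on one copy extends to the others as a constant. So the Laplacian of each copy is separately approximated within $1\pm\epsilon$, and in that copy $\|\tilde L-L\|\le\epsilon m$.

Suppose that $z$ keeps $r$ neighbours in this copy. If $r\le m/4$, the numbers $\tilde w_{zv}-1$ over these neighbours sum to at least $\frac34(m-1)-\frac m4\ge\frac m4$. Their squares sum to at most $\epsilon^2m^2$, so $r\ge1/(16\epsilon^2)$. The same bound is immediate if $r>m/4$. Each copy containing $z$ contributes $2(m-1)/m<2$ to $\ell_z$, and the claim follows.
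\end{proof}

\subsection{Laplacian approximation alone does not give the same accuracy}

The second condition in \eqref{eq:star} cannot be dropped from Theorem~\ref{thm:transfer}.

\begin{proposition}\label{prop:sqrt}
For every $0<\epsilon\le1$ there are a graph $w$ on four qubits, a reweighted subgraph $\tilde w$ with the same weighted degrees, and a state such that
\[
\pm\big(L(\tilde w)-L(w)\big)\preceq\epsilon L(w)\qquad\text{and}\qquad p(\tilde w)\ge\Big(1+\frac{\sqrt\epsilon}{2}\Big)p(w)>0 .
\]
\end{proposition}

\begin{proof}
In both graphs give $12$ and $34$ weight one. In $w$ give the other four pairs weight $\epsilon$. In $\tilde w$ give $13$ and $24$ weight $2\epsilon$, and delete $14$ and $23$. Then
\[
x^T\big(L(\tilde w)-L(w)\big)x=-2\epsilon(x_1-x_2)(x_3-x_4),
\]
whose absolute value is at most $\epsilon\,x^TL(w)x$.

Put $t=\sqrt\epsilon$ and take the unnormalised state
\[
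\psi=|1100\rangle+|0011\rangle+t\big(|1010\rangle+|0101\rangle\big)-t\big(|1001\rangle+|0110\rangle\big).
\]
It has $p_{12}=p_{34}=8t^2$, $p_{13}=p_{24}=2(1+t)^2$ and $p_{14}=p_{23}=2(1-t)^2$. Hence $p(w)=16\epsilon+8\epsilon(1+\epsilon)\le32\epsilon$, while $p(\tilde w)-p(w)=16\epsilon^{3/2}$.
\end{proof}

\section{Discussion}\label{disc}

The condition that \cite{SH} identified for row sparsity of a one-particle matrix also suffices for degree reduction of the interacting system. For example, a connected vertex-transitive graph has $\ell_z<2$ at every vertex. Translation-invariant non-negative couplings on a periodic lattice, of any range, can therefore be replaced by $\O(1/\epsilon^2)$ couplings per site, although the result need not be translation invariant. Some dependence on the graph is unavoidable, since no edge of a tree can be removed.

The qubit sparsifier serves for related models as well. It preserves all cut values, so it also approximates the anisotropic Hamiltonian $H(w)+\gamma\sum w_{uv}(I-Z_uZ_v)$ within $1\pm\epsilon$ for every $\gamma\ge0$. It does the same for the spin-$j$ Hamiltonian $\sum w_{uv}(j^2-\mathbf J_u\cdot\mathbf J_v)$, with constants independent of $j$. To see this, realise each spin as the symmetric subspace of $2j$ qubits. The expectation of $j^2-\mathbf J_u\cdot\mathbf J_v$ is then $2j^2$ times that of $I-\mathrm{SWAP}$ on the first qubits of $u$ and $v$.

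\subsection*{Open problems}

Of the three assumptions listed in \cite{SH}, we need neither the one on how often each row is sampled nor commutativity. We do require real, non-negative couplings, and our proof does not cover complex hopping amplitudes.

Our constants are large, and they grow with $d$. Taking $d=n$ includes the full interchange process, and we do not know whether Theorems~\ref{thm:main} and~\ref{thm:comp} hold with constants independent of $d$.

Finally, by Theorem~\ref{thm:comp} every Laplacian $\epsilon$-sparsifier with $\epsilon\le\frac12$ approximates the Hamiltonian within a constant factor, while by Proposition~\ref{prop:sqrt} the relative error can be of order $\sqrt\epsilon$. We have not determined whether it is always $\O(\sqrt\epsilon)$.

\end{document}
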